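\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\LPhi}{L_\Phi^{(t)}}
\newcommand{\LPsi}{L_\Psi^{(t)}}

\title{A Short Proof of the OOD Convergence of\\ Node and Pairwise Message-Passing GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the two convergence theorems of Zhou, Kutyniok and Ribeiro for message-passing neural networks on large random test graphs. We first treat node embeddings, with one application of Hoeffding's inequality and an induction showing that each layer adds the same amount of relative error. The proof needs no intermediate weighted graph and solves no error recurrence. We then apply the same argument to pairwise embeddings. Both results keep the rate $\sqrt{\log N/N}$ and hold under weaker hypotheses, with a smaller failure probability. We also correct two points in the original statements: the limit of the diagonal pairs, and the explicit constants when an update function has Lipschitz constant below one.
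\end{abstract}

\section{Introduction}

In inductive link prediction, a model is fitted on one graph and asked to find the missing edges of another. The task is out-of-distribution (OOD) when the second graph is much larger than the first. Zhou, Kutyniok and Ribeiro~\cite{ZKR} analyze this task for message-passing neural networks (MPNNs) on graphs sampled from a graphon. Their main result, \cite[Theorem~1]{ZKR}, says that with high probability every node embedding of an $N$-node test graph is within $O(\sqrt{\log N/N})$ of a continuous limit. Their Theorem~2 is the analogue for embeddings of pairs.

The proofs in~\cite{ZKR} pass through eleven auxiliary lemmas and corollaries, and refer to Maskey et al.~\cite{MLLK} for the growth of the features and the propagation of errors. We ask: \emph{how much of this is needed?}

\emph{Node embeddings.} As in earlier work~\cite{KBV20,MLLK,CKTV}, we apply concentration to the features of the limit network and then use Lipschitz continuity. Two observations shorten this scheme. First, once the latent point of the receiving node is fixed, the other nodes \emph{together with their edges to it} are i.i.d. The sampled graph can therefore be compared directly with the graphon, without treating node sampling and edge sampling in turn. Second, a layer amplifies errors no more than it amplifies the obvious bound $R_t$ on the size of the features. Measured in units of $R_t$, the errors of the layers simply add:
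\[
\text{error after $T$ layers}\ \le\ T\times(\text{relative error of one sample mean})\times R_T .
\]

\emph{Pairwise embeddings.} Here we fix two latent points. The fraction of common neighbors, which normalizes the messages, is one more sample mean, and the same induction applies.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the node theorem (Theorem~\ref{thm:node}) from Hoeffding's inequality alone. The lower bounds on the graphon degree and on the graph size assumed in~\cite{ZKR} are not needed.
\item We prove the pairwise theorem (Theorem~\ref{thm:pair}) in the same way, for all $N^2$ pairs. For $i\ne j$ the limit is that of~\cite{ZKR}. For $i=j$ the limit stated there is incorrect (Proposition~\ref{prop:diag}), and we give the correct one.
\item We recover the explicit constants printed in the appendix of~\cite{ZKR} whenever the Lipschitz constants of the update functions are taken to be at least one, and we show that they can fail otherwise (Proposition~\ref{prop:const}). The proofs of the theorems do not use this comparison.
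\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the maximum norm on any $\R^n$, so that $|(a,b)|=\max\{|a|,|b|\}$. As in~\cite{ZKR}, Lipschitz constants refer to this norm. The definitions in this section are those of~\cite{ZKR}, which adapts them from~\cite{MLLK}.

\begin{definition}[Random graph model]\label{def:rgm}
Let $(\cX,\mu)$ be a probability space and let $W:\cX^2\to[0,1]$ be measurable. Draw $X_1,\dots,X_N$ from $\mu$ and $Z_{ij}$ uniformly from $[0,1]$, all independently. The graph has adjacency matrix $A_{ij}=\mathbf 1\{Z_{ij}<W(X_i,X_j)\}$.
\end{definition}

We use only one property of the model. For a fixed set $S$ of nodes, the tuples $(X_z,(Z_{iz})_{i\in S})$ with $z\notin S$ involve disjoint sets of the independent variables above. Hence
\begin{equation}\label{eq:root}
\text{given $(X_i)_{i\in S}$, the tuples }\bigl(X_z,(A_{iz})_{i\in S}\bigr),\ z\notin S,\ \text{ are i.i.d.}
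\end{equation}
This remains true if the graph is made undirected by setting $Z_{ij}=Z_{ji}$, or if loops are deleted. Our results cover these variants too.

\paragraph{The OOD setting.} In~\cite{ZKR} the network is learned on training graphs, and a fresh test graph is then drawn with a larger, possibly random, size $N^{\mathrm{te}}$. We condition on the trained network and on $N^{\mathrm{te}}=N$. It is thus enough to treat a fixed network and a fixed $N$. Training enters the bounds only through the Lipschitz constants of the network and its values at the origin.

\subsection{Node embeddings on graphs and graphons}

\begin{definition}[MPNN]
An MPNN with $T\ge1$ layers consists of message functions $\Phi_t:\R^{2F_{t-1}}\to\R^{H_t}$ and update functions $\Psi_t:\R^{F_{t-1}+H_t}\to\R^{F_t}$, for $1\le t\le T$, with Lipschitz constants $\LPhi$ and $\LPsi$. We write $H=H_1+\dots+H_T$ for the total message dimension.
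\end{definition}

\begin{definition}[Node embeddings]\label{def:node}
Let $f:\cX\to\R^{F_0}$ be measurable with $\|f\|_\infty<\infty$. Starting from $h^{(0)}_i=f(X_i)$ and $f^{(0)}=f$, the graph network and the continuous network are given by
\begin{align*}
m^{(t)}_i&=\frac1N\sum_{z=1}^N A_{iz}\,\Phi_t\bigl(h^{(t-1)}_i,h^{(t-1)}_z\bigr),
& h^{(t)}_i&=\Psi_t\bigl(h^{(t-1)}_i,m^{(t)}_i\bigr),\\
g^{(t)}(x)&=\int W(x,z)\,\Phi_t\bigl(f^{(t-1)}(x),f^{(t-1)}(z)\bigr)\,d\mu(z),
& f^{(t)}(x)&=\Psi_t\bigl(f^{(t-1)}(x),g^{(t)}(x)\bigr).
\end{align*}
\end{definition}

We may assume that $|f|\le\|f\|_\infty$ everywhere: redefining $f$ on a null set almost surely changes neither $h_i^{(t)}$ nor $f^{(t)}(X_i)$.

\subsection{Feature size and sampling error}

Our bounds involve two quantities. The first bounds the size of the features, when aggregation can enlarge a message by a factor of at most $\kappa$:
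\begin{equation}\label{eq:R}
R_0=\|f\|_\infty,\qquad
M_t=|\Phi_t(0,0)|+\LPhi R_{t-1},\qquad
R_t=|\Psi_t(0,0)|+\LPsi\,(R_{t-1}+\kappa M_t).
\end{equation}
Note that $R_T$ is an affine function of $\|f\|_\infty$. Its coefficients depend only on $\kappa$ and on the numbers $\LPhi$, $\LPsi$, $|\Phi_t(0,0)|$ and $|\Psi_t(0,0)|$. The second quantity is the relative error of a sample mean, at a confidence level suited to $N^k$ such means:
\[
\eta_k=\sqrt{\frac{8\log(2N^k/p)}{N}},\qquad k\in\{1,2\}.
\]
All proofs are in the Appendix.

\section{Size-stability of node embeddings}

\begin{theorem}[Convergence of node embeddings]\label{thm:node}
Let $N\ge1$ and $p\in(0,1/4)$, and take $\kappa=1$ in~\eqref{eq:R}. With probability at least $1-Hp$,
\[
\max_{i}\bigl|h^{(T)}_i-f^{(T)}(X_i)\bigr|\ \le\ T\eta_1R_T
\ =\ (C_1+C_2\|f\|_\infty)\sqrt{\frac{\log(2N/p)}{N}},
\]
where $C_1$ and $C_2$ are the coefficients of $2\sqrt2\,TR_T$ as an affine function of $\|f\|_\infty$.
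\end{theorem}

This gives \cite[Theorem~1]{ZKR}. That theorem takes $p<1/\sum_t2(H_t+1)\le1/4$ and allows the larger failure probability $\sum_t2(H_t+1)p$. It also assumes a positive minimum graphon degree and a lower bound on $N$.

In particular, two nodes with the same continuous embedding have graph embeddings within $2T\eta_1R_T$ of each other. This is the fact from which~\cite{ZKR} derives the hardness of OOD link prediction with node embeddings.

\section{Size-stability of pairwise embeddings}

Define the graphon degree and the fractions of common neighbors by
\begin{gather*}
d_W(x)=\int W(x,z)\,d\mu(z),\qquad c_W(x,y)=\int W(x,z)W(y,z)\,d\mu(z),\\
c_A(i,j)=\frac1N\max\Bigl\{1,\sum_{z=1}^N A_{iz}A_{jz}\Bigr\}.
\end{gather*}
Following~\cite{ZKR}, we assume in this section that $c_W\ge d>0$ everywhere; our $d$ is their $d_{\mathrm{cmin}}$. Then $1\ge d_W(x)\ge c_W(x,x)\ge d$.

\begin{definition}[Pairwise embeddings~\cite{ZKR}]\label{def:pair}
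Let $f:\cX^2\to\R^{F_0}$ be measurable with $\|f\|_\infty=\sup|f|<\infty$; in~\cite{ZKR}, $f\equiv1$. Starting from $h^{(0)}_{ij}=f(X_i,X_j)$ and $f^{(0)}=f$, set
\begin{align*}
m^{(t)}_{ij}&=\frac1{2Nc_A(i,j)}\sum_{z=1}^N\Bigl[A_{jz}\Phi_t\bigl(h^{(t-1)}_{ij},h^{(t-1)}_{iz}\bigr)+A_{iz}\Phi_t\bigl(h^{(t-1)}_{ij},h^{(t-1)}_{jz}\bigr)\Bigr],\\
g^{(t)}(x,y)&=\frac1{2c_W(x,y)}\int\Bigl[W(y,z)\Phi_t\bigl(f^{(t-1)}(x,y),f^{(t-1)}(x,z)\bigr)\\
&\hspace{9em}+W(x,z)\Phi_t\bigl(f^{(t-1)}(x,y),f^{(t-1)}(y,z)\bigr)\Bigr]d\mu(z),
\end{align*}
and update by $h^{(t)}_{ij}=\Psi_t(h^{(t-1)}_{ij},m^{(t)}_{ij})$ and $f^{(t)}=\Psi_t(f^{(t-1)},g^{(t)})$.
\end{definition}

The diagonal needs care. Since $A_{iz}^2=A_{iz}$, the normalizer $c_A(i,i)$ estimates $d_W(X_i)$, which in general differs from $c_W(X_i,X_i)$. We therefore put $f_\Delta^{(0)}(x)=f(x,x)$ and
\[
g_\Delta^{(t)}(x)=\frac1{d_W(x)}\int W(x,z)\,\Phi_t\bigl(f_\Delta^{(t-1)}(x),f^{(t-1)}(x,z)\bigr)\,d\mu(z),
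\qquad f_\Delta^{(t)}=\Psi_t\bigl(f_\Delta^{(t-1)},g_\Delta^{(t)}\bigr).
\]
The limit embeddings are
\[
u^{(t)}_{ij}=f^{(t)}(X_i,X_j)\quad(i\ne j),\qquad u^{(t)}_{ii}=f^{(t)}_\Delta(X_i).
\]

\begin{theorem}[Convergence of pairwise embeddings]\label{thm:pair}
Let $p\in(0,1/4)$, suppose that $\eta_2\le d$, and take $\kappa=2/d$ in~\eqref{eq:R}. With probability at least $1-(H+1)p$,
\[
\max_{i,j}\bigl|h^{(T)}_{ij}-u^{(T)}_{ij}\bigr|\ \le\ T\kappa\eta_2R_T
\ =\ (C_3+C_4\|f\|_\infty)\sqrt{\frac{\log(2N^2/p)}{N}},
\]
where $C_3$ and $C_4$ are the coefficients of $2\sqrt2\,T\kappa R_T$ as an affine function of $\|f\|_\infty$.
\end{theorem}

On pairs of distinct nodes this gives \cite[Theorem~2]{ZKR}, which assumes $\eta_2\le d/2$ and allows failure probability $\sum_t2(H_t+1)p$. That theorem also compares $h^{(T)}_{ii}$ with $f^{(T)}(X_i,X_i)$. This part of it is false, although predictions between distinct nodes are unaffected.

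\begin{proposition}\label{prop:diag}
There are a constant graphon and a one-layer MPNN for which $|h^{(1)}_{ii}-f^{(1)}(X_i,X_i)|\ge1$ on every graph and for every $i$.
\end{proposition}

Our constants depend on the same data as those of~\cite{ZKR}, but the appendix of~\cite{ZKR} prints different formulas for them. These also follow from our proof, under a proviso that cannot be omitted.

\begin{proposition}\label{prop:const}
If $\LPsi\ge1$ for all $t$, then Theorems~\ref{thm:node} and~\ref{thm:pair} also hold with the values of $C_1,\dots,C_4$ printed in~\cite{ZKR}, recalled in~\eqref{eq:printed} below. Without this condition the printed bounds can fail with probability one, both for nodes and for pairs of distinct nodes.
\end{proposition}

Since a Lipschitz constant can always be enlarged, the condition excludes no network.

\section{Further Related Work}

The layer-by-layer comparison of a GNN with its limit on a latent-space random graph is used by Keriven, Bietti and Vaiter~\cite{KBV20,KBV21} for convolutional architectures. They treat the latent points by chaining and the Bernoulli edges by a separate spectral estimate. Maskey et al.~\cite{MLLK} treat MPNNs on weighted graphs, and~\cite{ZKR} adds to their argument a second concentration step for the edges. Maskey, Kutyniok and Levie~\cite{MKL} allow Bernoulli edges and obtain bounds that are uniform over networks, using Lipschitz graphons and covering numbers. Neither~\cite{ZKR} nor the present work claims such uniformity.

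The closest earlier proof, and the simplest we know, is that of Cordonnier, Keriven, Tremblay and Vaiter~\cite{CKTV}. It applies McDiarmid's inequality to very general aggregations of node features. Its graphs are complete with weights $W(X_i,X_j)$, so reaching Theorem~\ref{thm:node} from it takes a second comparison, between the weighted and the Bernoulli graph. Our proof avoids that comparison, and also avoids solving a recurrence for the error. Keriven and Viegas~\cite{KV} have recently unified many convergence results in terms of the expected error at a single node. Adam-Day et al.~\cite{AIC,ABCF} use inductive concentration arguments to show that GNN outputs become asymptotically constant on Erd\H{o}s--R\'enyi graphs and related models.

The ingredients of our proof are classical. Property~\eqref{eq:root} is the familiar reason why degrees in a graphon sample are conditionally binomial. Applying concentration only to the limit system is the coupling idea used for propagation of chaos~\cite{Sznitman}. Counting one unit of relative error per operation is borrowed from rounding-error analysis~\cite{Higham}. What we add is their combination into a short proof of the theorems of~\cite{ZKR}, together with the two corrections.

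\section{Conclusions}

This work reduced the convergence of node and pairwise MPNNs on large test graphs to two facts. Every aggregation of limit features is a sample mean or a ratio of two sample means, and relative errors add across layers. These facts give the non-asymptotic bounds of~\cite{ZKR} under weaker hypotheses and identify the limit of the diagonal pairs.

\appendix
\section*{Appendix}

Appendix~\ref{app:prep} puts Hoeffding's inequality in the form we need. Appendices~\ref{app:node} and~\ref{app:pair} prove Theorems~\ref{thm:node} and~\ref{thm:pair}. Appendix~\ref{app:props} proves the two propositions that compare our statements with those of~\cite{ZKR}.

\section{Preparation}\label{app:prep}

Hoeffding's inequality~\cite[Theorem~2]{Hoeffding} says that a sum of $n$ independent variables, each lying in an interval of length $2M$, differs from its mean by more than $s>0$ with probability at most $2\exp(-s^2/(2nM^2))$. We need to allow one or two exceptional terms.

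\begin{lemma}\label{lem:mean}
Let $k\in\{1,2\}$ and $p\in(0,1/4)$. Let a number $y$ and random variables $Y_1,\dots,Y_N$ lie in an interval of length $2M$. Suppose that, outside a fixed set of at most $k$ indices, the $Y_z$ are independent with mean $y$. Then $|\frac1N\sum_zY_z-y|\le\eta_kM$ with probability at least $1-p/N^k$.
\end{lemma}

\begin{proof}
The claim is trivial unless $M>0$ and $\eta_k<2$. In that case $N\eta_k>N\eta_k^2/2=4\log(2N^k/p)>8\ge4k$. So the exceptional terms contribute at most $2kM\le N\eta_kM/2$ to $|\sum_z(Y_z-y)|$. The other terms contribute more than $N\eta_kM/2$ with probability at most $2e^{-N\eta_k^2/8}=p/N^k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:node}}\label{app:node}

Write $\eta=\eta_1$, $u_i^{(t)}=f^{(t)}(X_i)$ and $e_t=\max_i|h_i^{(t)}-u_i^{(t)}|$. If $|f^{(t-1)}|\le R_{t-1}$, then by~\eqref{eq:R} the values of $\Phi_t$ in the continuous network are bounded by $M_t$, so $|g^{(t)}|\le M_t$ and $|f^{(t)}|\le R_t$. These bounds therefore hold for all $t$.

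\emph{Sampling.} Given $X_i$, the vectors $A_{iz}\Phi_t(u^{(t-1)}_i,u^{(t-1)}_z)$ with $z\ne i$ are i.i.d.\ by~\eqref{eq:root}, and their mean is $g^{(t)}(X_i)$. Apply Lemma~\ref{lem:mean} conditionally on $X_i$, for each of the $NH$ choices of node, layer and coordinate. With probability at least $1-Hp$,
\[
\Bigl|\frac1N\sum_{z=1}^NA_{iz}\,\Phi_t\bigl(u^{(t-1)}_i,u^{(t-1)}_z\bigr)-g^{(t)}(X_i)\Bigr|\le\eta M_t\qquad\text{for all $i$ and $t$.}
\]
Replacing $u$ by $h$ moves each summand by at most $\LPhi e_{t-1}$. Hence, on this event,
\begin{equation}\label{eq:step1}
\bigl|m^{(t)}_i-g^{(t)}(X_i)\bigr|\le\LPhi e_{t-1}+\eta M_t .
\end{equation}

\emph{Induction.} We claim that $e_t\le t\eta R_t$. We have $e_0=0$. If the claim holds for $t-1$, then the right side of~\eqref{eq:step1} is at most $t\eta M_t$, because $\LPhi R_{t-1}\le M_t$. Therefore
\[
e_t\le\LPsi\max\{e_{t-1},\,t\eta M_t\}\le t\eta\,\LPsi(R_{t-1}+M_t)\le t\eta R_t .
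\]
The case $t=T$ is the theorem.\qed

\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}

Write $\eta=\eta_2$ and $e_t=\max_{i,j}|h^{(t)}_{ij}-u^{(t)}_{ij}|$. Both $c_W$ and $d_W$ are at least $d$. So, inductively as before, the values of $\Phi_t$ in the continuous network are bounded by $M_t$, the messages $g^{(t)},g^{(t)}_\Delta$ by $M_t/d\le\kappa M_t$, and the features $f^{(t)},f_\Delta^{(t)}$ by $R_t$.

\emph{Sampling.} Fix $i$, $j$ and $t$. For an array $v$ of pair features, put
\[
Y_z(v)=\tfrac12A_{jz}\Phi_t(v_{ij},v_{iz})+\tfrac12A_{iz}\Phi_t(v_{ij},v_{jz}),\qquad
\overline Y(v)=\frac1N\sum_{z=1}^NY_z(v).
\]
Let $c=c_W(X_i,X_j)$ and $g=g^{(t)}(X_i,X_j)$ if $i\ne j$. Let $c=d_W(X_i)$ and $g=g^{(t)}_\Delta(X_i)$ if $i=j$. In both cases $u^{(t)}_{ij}=\Psi_t(u^{(t-1)}_{ij},g)$.

Given $X_i$ and $X_j$, the pairs $(Y_z(u^{(t-1)}),A_{iz}A_{jz})$ with $z\notin\{i,j\}$ are i.i.d.\ by~\eqref{eq:root}, and their mean is $(cg,c)$. Apply Lemma~\ref{lem:mean} conditionally to each coordinate, with $M=M_t$ for the messages and $M=1/2$ for $A_{iz}A_{jz}\in[0,1]$. Over all $i$, $j$ and $t$ there are $N^2(H+1)$ sample means. So with probability at least $1-(H+1)p$,
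\[
\bigl|\overline Y(u^{(t-1)})-cg\bigr|\le\eta M_t
\quad\text{and}\quad
\Bigl|\frac1N\sum_{z=1}^NA_{iz}A_{jz}-c\Bigr|\le\frac\eta2
\qquad\text{for all $i$, $j$ and $t$.}
\]
On this event the second mean is at least $d-\eta/2\ge1/\kappa>0$, so it equals $c_A=c_A(i,j)$. Since $c_A\,m^{(t)}_{ij}=\overline Y(h^{(t-1)})$, we have
\[
c_A\,\bigl(m^{(t)}_{ij}-g\bigr)=\bigl[\overline Y(h^{(t-1)})-\overline Y(u^{(t-1)})\bigr]+\bigl[\overline Y(u^{(t-1)})-cg\bigr]+(c-c_A)\,g .
\]
The three terms have norms at most $\LPhi e_{t-1}$, $\eta M_t$ and $\eta M_t/(2d)$. Hence
\begin{equation}\label{eq:step2}
\bigl|m^{(t)}_{ij}-g\bigr|\le\kappa\Bigl(\LPhi e_{t-1}+\bigl(1+\tfrac1{2d}\bigr)\eta M_t\Bigr).
\end{equation}

\emph{Induction.} We claim that $e_t\le t\kappa\eta R_t$. We have $e_0=0$. If the claim holds for $t-1$, then the right side of~\eqref{eq:step2} is at most $t\kappa^2\eta M_t$, because $\LPhi R_{t-1}\le M_t$ and $1+\frac1{2d}\le\kappa$. Therefore
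\[
e_t\le\LPsi\max\{e_{t-1},\,t\kappa^2\eta M_t\}\le t\kappa\eta\,\LPsi(R_{t-1}+\kappa M_t)\le t\kappa\eta R_t .
\]
The case $t=T$ is the theorem.\qed

\section{Proofs for the diagonal and the printed constants}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
Take $W\equiv1/2$, $\Phi_1\equiv1$ and $\Psi_1(a,m)=m$. Then $c_W\equiv1/4$ and $f^{(1)}\equiv2$, whereas $h^{(1)}_{ii}=\sum_zA_{iz}/\max\{1,\sum_zA_{iz}\}\in\{0,1\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
For nodes put $d=\kappa=\gamma=1$ and $\eta=\eta_1$. For pairs put $\kappa=2/d$, $\gamma=1/d+2/d^2$ and $\eta=\eta_2$. Define $B_0=\|f\|_\infty$ and
\begin{gather*}
B_t=|\Psi_t(0,0)|+\LPsi\Bigl(B_{t-1}+\frac{|\Phi_t(0,0)|+\LPhi B_{t-1}}{d}\Bigr),\\
M'_t=|\Phi_t(0,0)|+\LPhi B_t,\qquad
K_t=\bigl(\LPsi\bigr)^2\Bigl(1+2\kappa^2\bigl(\LPhi\bigr)^2\Bigr).
\end{gather*}
In the notation of~\cite{ZKR}, $B_t=B_1^{(t)}+B_2^{(t)}\|f\|_\infty$. With the constants printed there, both bounds read
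\begin{equation}\label{eq:printed}
e_T\le\gamma\eta\sum_{t=1}^T\LPsi M'_t\prod_{s=t+1}^TK_s .
\end{equation}
(The printed formula for $C_1$ contains $\Phi^{(l+1)}(0,0)$, which is undefined for $l=T$. We read it as $\Phi^{(l)}(0,0)$, as in the bound from which that formula is extracted.)

Suppose that $\LPsi\ge1$ for all $t$. By induction, $B_t$ bounds the continuous features of layer $t$. Also $B_{t-1}\le B_t$, so $M'_t$ bounds the values of $\Phi_t$ in the continuous network. This is the only property of $M_t$ used to derive~\eqref{eq:step1} and~\eqref{eq:step2}. Both therefore hold with $M'_t$ in place of $M_t$, with the same probability bounds. For pairs, $\kappa(1+\frac1{2d})=2/d+1/d^2\le\gamma$. So in both cases
\[
e_t\le\LPsi\max\{1,\kappa\LPhi\}\,e_{t-1}+\gamma\eta\LPsi M'_t\le K_t\,e_{t-1}+\gamma\eta\LPsi M'_t ,
\]
where we used $\LPsi\ge1$ and $\max\{1,x\}\le1+2x^2$. Iterating from $e_0=0$ gives~\eqref{eq:printed}.

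For the second assertion, fix any $N\ge2$ and $p$. Take $T=1$, $f\equiv1$, and $W\equiv w$ with $w\in(0,1)$ irrational. Let $\Phi_1(a,b)=b$ and $\Psi_1(a,m)=\theta m$, with Lipschitz constants $1$ and $\theta>0$. The right side of~\eqref{eq:printed} equals $\gamma\eta(1+1/d)\theta^2$. The aggregated messages on the graph lie in a finite set of rational numbers. The continuous ones equal $w$ for nodes and $1/w$ for pairs of distinct nodes. So on every graph the error at each node, and at each such pair, is at least $\rho\theta$, where $\rho>0$ depends only on $N$ and $w$. For small $\theta$ this exceeds the right side of~\eqref{eq:printed}.
\end{proof}

\end{document}
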